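# The Limits of Local Low-Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many observed entries must be read to recover one missing entry of a generic $N\times N$ matrix of rank $r\ge2$? Suppose that each entry is observed with probability $N^{-\alpha}$. We show that a bounded number suffices if and only if $\alpha<2r/(r^2+2r-1)$. Solving minor by minor already works in this whole range, so no local method has a better exponent. For $2/(r+1)\le\alpha<1$, we show that the answer is $N^{(r\alpha-1)/(r-1)+o(1)}$, for both finite and unique completability. The lower bounds rest on two results about the determinantal matroid: a sharp lower bound on the size of a circuit with a given number of vertices, and a counting theorem which says that flexible circuits are rare.

## 1. Introduction

A missing entry of a low-rank matrix can often be computed from a handful of observed ones. Király, Theran and Tomioka [15] built a theory of matrix completion on this fact. For a generic matrix, an entry is determined up to finitely many values exactly when it lies in a *circuit* of the determinantal matroid whose other elements are observed.

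Their practical algorithm for general rank uses only the simplest circuits, the $(r+1)\times(r+1)$ minors, and it stalls on sparse masks. There are many other circuits, which have not been classified, and some of them might do much better. This raises three questions:

- *How sparse can a circuit be?*
- *How many sparse circuits are there?*
- *How many observations does a single entry need?*

### 1.1. Results

Throughout, the rank $r\ge 2$ is fixed, and
$$\lambda:=\frac{(r+1)^2-2}{2r},\qquad\text{so that}\qquad \frac{r+1}{2}<\lambda<r .$$
We view a set of positions as a bipartite graph on the rows and columns that it meets.

**How sparse can a circuit be?** A circuit with $k$ vertices has at least $\lambda(k-2)+2$ edges (Theorem 4). Chains of minors attain this bound (Proposition 6). The lower bound in [15] is $(r+1)k/2$.

**How many sparse circuits are there?** There are about $k^e$ graphs with $k$ labeled vertices and $e\le rk$ edges. At most $k^{2e-rk+o(k)}$ of them are circuits (Theorem 8). Thus each degree of freedom of a circuit lowers the count by a factor of $k$.

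**How many observations does a single entry need?** Observe each entry of an $N\times N$ matrix independently with probability $N^{-\alpha}$. Let $L$ be the least number of observations from which a given entry is finitely completable, and put $\sigma:=(r\alpha-1)/(r-1)$. With high probability, the following holds (Theorem 14).

| Range of $\alpha$ | Observations needed |
|---|---|
| $0<\alpha<1/\lambda$ | $L=O(1)$, attained by minors |
| $1/\lambda\le\alpha<2/(r+1)$ | $L\to\infty$ and $N^{r(\lambda\alpha-1)/(r-1)-o(1)}\le L\le N^{\sigma+o(1)}$ |
| $2/(r+1)\le\alpha<1$ | $L=N^{\sigma+o(1)}$ |

The lower bounds apply to every completion method, regardless of its running time. The upper bounds hold for unique completability. In rank two, for example, $L$ is bounded exactly when $\alpha<4/7$, and $L=N^{2\alpha-1+o(1)}$ for $\alpha\ge2/3$. We do not determine the exponent of $L$ in the middle range, which has length less than $2/r^2$.

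### 1.2. Tools and themes

**Differentiating the stress.** A circuit carries a stress at every generic point, so the stress can be differentiated. Its derivatives constrain the flexes of the circuit strongly enough to give the sharp edge bound.

**Compressing a circuit.** If a circuit has many flexes, then many rows of its stress are redundant. After reduction modulo a fixed prime, the support of a redundant row can be partly predicted from the other rows. This gives a short description of the circuit.

**Growing from a seed.** For the polynomial upper bound, we find a uniquely completable subgraph with $N^{\sigma+o(1)}$ vertices. Every other row and column is attached to it through boundedly many observations.

### 1.3. Context and novelty

The degree bound of [15], with a first moment argument, gives only $L\ge N^{((r+1)\alpha-2)/(r-1)-o(1)}$. This exponent is below $\sigma$ for every $\alpha<1$. Later work on the determinantal matroid includes a characterization of independence in rank two [4], families of completable masks [19, 21], and criteria for dependence [17]. The threshold for completability of the whole matrix was obtained in [10].

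For bar-joint frameworks, Jackson and Jordán [11] gave sparsity conditions for independence, and Peled [18] located the phase transition in $G(n,c/n)$. Peled's method uses the local tree structure of that graph, which the subgraphs relevant here need not have. To our knowledge, Theorems 4 and 8 and parts (ii) and (iii) of Theorem 14 are new, even in rank two.

Solving minor by minor is $K_{r+1,r+1}$-bootstrap percolation. The constant $\lambda$ and the ladders of Section 3 come from the work of Balogh, Bollobás and Morris [1] on such processes; see also [2, 3, 14]. Part (i) of Theorem 14 is their ladder argument in a bipartite host. In that literature, the edge bound is proved for witnesses of the percolation process. Theorem 4 extends it to all algebraic dependencies, including those that minors do not detect.

Several techniques are borrowed. Lemma 7(ii) is an infinitesimal form of Connelly's invariance of stresses [6]. Random pinning is a standard tool for sparse linear systems [5], and the determinant estimate in Lemma 12 is in the spirit of Lück approximation [16]. Our seeds are random versions of the masks in [19, 21], which rest on a Hall-type condition from [20]. The size $N^\sigma$ is the critical seed size for $r$-neighbor bootstrap percolation [13].

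### 1.4. Organization

Section 2 fixes notation. Sections 3, 4 and 5 treat the three questions in turn, with statements first and proofs afterwards. Section 6 lists open questions.

## 2. Background and setup

### 2.1. Flexes and stresses

Let $C\subseteq[m]\times[n]$ be a set of positions that meets every row and column. We write $k=m+n$ and $e=|C|$. Let $U$ and $V$ be matrices of indeterminates of sizes $m\times r$ and $n\times r$, with rows $u_i$ and $v_j$. We work over the field $\mathbb K=\mathbb Q(U,V)$.

**Definition 1.** A *flex* of $C$ is a pair $(X,Y)\in\mathbb K^{m\times r}\times\mathbb K^{n\times r}$, with rows $x_i$ and $y_j$, such that
$$\langle x_i,v_j\rangle+\langle u_i,y_j\rangle=0\qquad\text{for all }(i,j)\in C.\tag{1}$$
A *stress* of $C$ is a matrix $S\in\mathbb K^{m\times n}$ supported in $C$ with $U^\top S=0$ and $SV=0$.

The coefficient matrix of (1) is the Jacobian of the observed entries of $UV^\top$. Flexes and stresses form its right and left kernels, and its rows define the *rank $r$ determinantal matroid*. We use the following facts.

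**Proposition 2** ([15]).

(i) *A position is finitely completable from a set $F$ if and only if it lies in the matroid closure of $F$. For $m,n\ge r$, the matroid on $[m]\times[n]$ has rank $r(m+n-r)$.*

(ii) *A circuit has a unique nonzero stress up to scaling, and its support is the whole circuit. Every vertex of a circuit has degree at least $r+1$.*

(iii) *If $C$ has matroid rank $r(m+n-r)$ and has a stress of rank $\min(m,n)-r$, then every position in $[m]\times[n]$ is uniquely completable from $C$.*

In particular, a circuit satisfies $(r+1)k/2\le e\le rk$, and its flex space has dimension
$$f=rk-e+1.\tag{2}$$

### 2.2. Locality

**Definition 3.** Let $E$ be a set of observed positions. The *locality* $L(i,j)$ is the least size of a set $F\subseteq E$ from which $(i,j)$ is finitely completable. We define $L^{\mathrm u}(i,j)$ in the same way with unique completability. If there is no such $F$, the value is $\infty$.

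Clearly $L\le L^{\mathrm u}$. For $(i,j)\notin E$, the number $L(i,j)+1$ is the size of the smallest circuit in $E\cup\{(i,j)\}$ that contains $(i,j)$.

## 3. Sparse circuits

This section answers the question *"How sparse can a circuit be?"*

### 3.1. A lower bound from the stress rank

**Theorem 4.** *Let $C$ be a circuit with $m$ rows, $n$ columns and $e$ edges, whose stress has rank $s$. Then*
$$n-1\le rs\qquad\text{and}\qquad e\ge m+rn+(r-1)(s-1).$$
*Consequently, $e\ge\lambda(k-2)+2$, where $k=m+n$.*

So a mask is independent as soon as each of its subgraphs with $k\ge2r+2$ vertices has fewer than $\lambda(k-2)+2$ edges.

### 3.2. Ladders

**Definition 5.** For $t\ge1$, index rows and columns by $0,\dots,rt$. For $1\le h\le t$, let $B_h=\{r(h-1),\dots,rh\}^2$. The *ladder* $\Lambda_t$ is the union of the blocks $B_h$, with the positions $(rh,rh)$ for $0<h<t$ removed. Row $0$ and column $0$ are its *roots*. We put $\Lambda_t^-=\Lambda_t\setminus\{(0,0)\}$.

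The ladder has $k=2rt+2$ vertices and $\lambda(k-2)+2$ edges. Solving the minors $B_t,B_{t-1},\dots,B_1$ in this order recovers the entry $(0,0)$ from $\Lambda_t^-$.

**Proposition 6.** *A subgraph of $\Lambda_t^-$ with $j<2rt$ non-root vertices has at most $\lambda j$ edges. The ladder $\Lambda_t$ is a circuit, so the last bound in Theorem 4 is attained for every $k=2rt+2$.*

### 3.3. Proofs

**Lemma 7.** *Let $C$ be a circuit with stress $S\neq0$.*

(i) *If $\psi\in\mathbb K^n$ satisfies $S\operatorname{diag}(\psi)V=0$, then all entries of $\psi$ are equal.*

(ii) *Every flex $(X,Y)$ satisfies $SY=0$ and $S^\top X=0$.*

(iii) *Let $a\in\mathbb K^m$ and $h_1,\dots,h_n\in\mathbb K^r$ satisfy $a_i=\langle u_i,h_j\rangle$ for all $(i,j)\in C$. Then $h_1=\dots=h_n$.*

*Proof.* (i) The matrix $S\operatorname{diag}(\psi)$ is a stress, so it is a multiple of $S$. No column of $S$ is zero, and the claim follows.

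For the other parts, fix $i\in[m]$ and $b\in[r]$, and put $S'=\partial S/\partial U_{ib}$. This matrix is supported in $C$. Differentiating the stress equations gives
$$S'V=0,\qquad \sum_{i'}S'_{i'j}\,u_{i'}=-S_{ij}\,\mathbf e_b\quad\text{for every }j,\tag{3}$$
where $\mathbf e_b$ is the $b$th unit vector.

(ii) Sum the equations (1) with weights $S'$. By (3), the terms in $X$ cancel, and the terms in $Y$ add up to $-(SY)_{ib}$. Hence $SY=0$. The other identity is symmetric.

(iii) By (3),
$$0=a^\top S'V=\sum_j\Big\langle\sum_{i'}S'_{i'j}u_{i'},\,h_j\Big\rangle v_j^\top=-\sum_jS_{ij}\,h_{jb}\,v_j^\top .$$
This holds for every $i$, so (i) applies to $\psi=(h_{jb})_j$. As $b$ was arbitrary, the $h_j$ are equal. ∎

**Proof of Theorem 4.** The linear map $\psi\mapsto S\operatorname{diag}(\psi)V$ takes values in the $m\times r$ matrices whose columns lie in the column space of $S$. That space has dimension $rs$. By Lemma 7(i), the kernel has dimension at most one, so $n-1\le rs$.

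Next, send a flex $(X,Y)$ to the first $r-1$ columns of $X$. By Lemma 7(ii), the image has dimension at most $(r-1)(m-s)$. A flex in the kernel has $x_i=a_i\mathbf e_r$, and (1) becomes $a_i=\langle u_i,h_j\rangle$ with $h_j=-y_j/V_{jr}$. By Lemma 7(iii), such a flex is determined by a single vector in $\mathbb K^r$. Hence
$$f\le(r-1)(m-s)+r,$$
and (2) gives the second inequality.

The two inequalities combine to $e\ge(m-1)+(2\lambda-1)(n-1)+2$. After transposing, we may assume $n\ge m$. The right side is then at least $\lambda(k-2)+2$. ∎

**Proof of Proposition 6.** Let $A$ be a set of vertices that contains both roots. Suppose it has $a_h$ rows and $b_h$ columns with indices in $\{r(h-1)+1,\dots,rh\}$. Let $w_h$ be the number of positions of $B_h$ spanned by $A$, not counting the corner $(r(h-1),r(h-1))$. Let $z_h=1$ if $A$ spans $(rh,rh)$, and $z_h=0$ otherwise. Then $A$ spans
$$\sum_{h=1}^t w_h-\sum_{h=1}^{t-1}z_h$$
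edges of $\Lambda_t^-$.

Call $B_h$ *full* if $A$ spans all of it. A full block has $w_h=\lambda(a_h+b_h)+1$. Every other block has $w_h\le\lambda(a_h+b_h)$. Indeed, if $(a_h,b_h)\ne(r,r)$, then $w_h\le a_hb_h+a_h+b_h$ and
$$a_hb_h\le\frac{r(r-1)}{2r-1}(a_h+b_h)\le(\lambda-1)(a_h+b_h).$$
If $(a_h,b_h)=(r,r)$ and the block is not full, then $w_h\le r^2+r\le2r\lambda$.

The excess of a full block $B_h$ with $h\ge2$ is canceled by $z_{h-1}$. If $B_1$ is full and $A$ is not the whole vertex set, then some full block $B_h$ is followed by a block that is not full. The term $z_h=1$ has not been used, and it cancels the excess of $B_1$. This proves the first claim.

Since $(0,0)$ is completable from $\Lambda_t^-$, some circuit in $\Lambda_t$ contains it. If this circuit has $j$ non-root vertices, then by Theorem 4 it has at least $\lambda j+1$ edges in $\Lambda_t^-$. So $j=2rt$, and the circuit is all of $\Lambda_t$. ∎

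## 4. Counting circuits

We turn to the question *"How many sparse circuits are there?"* Theorem 4 alone cannot give the exponent $\sigma$, because the ladders show that large circuits of density close to $\lambda$ exist. We need to know that there are few of them.

### 4.1. Flexible circuits are rare

**Theorem 8.** *For every $\varepsilon>0$ there is a constant $K=K(r,\varepsilon)$ with the following property. For all $m,n,e$, the number of circuits in $[m]\times[n]$ that have $e$ edges and meet every row and column is at most*
$$K^k\,k^{\,2e-rk+\varepsilon k},\qquad k=m+n.$$

By (2), the exponent is essentially $e-f$. Listing a graph row by row takes $e$ column names. We will describe a circuit with about $f$ fewer.

### 4.2. Short relations of a linear code

Fix a prime $\ell$ and positive integers $\Delta$ and $M$. A *word* is a nonzero vector in $\mathbb F_\ell^n$ with at most $\Delta$ nonzero entries. A *part* of a word is its restriction to a nonempty subset of its support.

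**Definition 9.** Let $Z\subseteq\mathbb F_\ell^n$ be a subspace. Two words are *equivalent* if their difference is orthogonal to $Z$. A word is

- *null* if it is orthogonal to $Z$;
- *crowded* if it is not null and is equivalent to each of $M$ words with pairwise disjoint supports;
- *tame* if none of its parts is crowded;
- *primitive* if it is null and tame, and none of its proper parts is null.

By repeatedly splitting off a minimal null part, we can write a tame null word as a sum of primitive words with disjoint supports.

The next lemma says that a primitive word costs about as much to specify as a single column.

**Lemma 10.** *For every $Z$, there are at most $K_1n$ primitive words, where $K_1=K_1(\ell,\Delta,M)$.*

*Proof.* We bound the number of primitive words whose support contains a given column. Each support carries at most $\ell^\Delta$ words. By the sunflower lemma [8], any sufficiently large family of sets of size at most $\Delta$ contains $M\ell^\Delta+1$ sets whose pairwise intersections all equal one core.

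Suppose the supports contain such a sunflower. Its core is nonempty. Discard the support equal to the core, if there is one, and choose a primitive word on each remaining support. Some $M$ of these words agree on the core. Their parts outside the core are mutually equivalent and have disjoint supports. They are proper parts, so they are not null. Hence they are crowded, which contradicts tameness. ∎

For $Q\subseteq[n]$, let $Z_Q=\{z\in Z: z_j=0\text{ for all }j\in Q\}$.

**Lemma 11.** *For all $\Delta$ and $0<\theta<1$ there is an $M$ with the following property. For every $\ell$ and $Z$ there is a random set $Q$ with $\mathbb E|Q|\le\theta n$, such that each fixed word is tame for $Z_Q$ with probability at least $1-\theta$.*

*Proof.* Let $H=\lceil2^{\Delta+1}/\theta\rceil$, and choose $M$ with $(1-(\theta/H)^\Delta)^M\le1/2$. Put $Q_0=\emptyset$. Obtain $Q_{h+1}$ from $Q_h$ by adding each column independently with probability $\theta/H$.

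Suppose a word $c$ is crowded at time $h$. With conditional probability at least $1/2$, one of the $M$ disjoint supports is contained in $Q_{h+1}$. In that case $c$ is null from time $h+1$ on. A word becomes null at most once, so
$$\sum_h\Pr(c\text{ is crowded at time }h)\le2.$$
Take $Q=Q_h$ with $h$ uniform in $\{0,\dots,H-1\}$. Each word is then crowded with probability at most $2/H$, and a word has at most $2^\Delta$ parts. ∎

### 4.3. Reduction modulo a prime

Let $C$ be a circuit. Draw the entries of $U$ and $V$ independently from the Haar measure on the $\ell$-adic integers $\mathbb Z_\ell$. Almost surely they are algebraically independent over $\mathbb Q$. This embeds $\mathbb K$ in $\mathbb Q_\ell$, and we extend scalars accordingly. Bars denote reduction modulo $\ell$.

For a set $P$ of rows, let $\mathcal F_P$ be the space of flexes with $x_i=0$ for all $i\in P$. Let $\mathcal G_P$ be the solution space over $\mathbb F_\ell$ of the same equations, with $\bar U,\bar V$ in place of $U,V$.

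**Lemma 12.** *For every fixed $P$,*
$$\mathbb E[\dim\mathcal G_P]-\dim\mathcal F_P\le rk\Big(\log_\ell(2r)+\frac1{\ell-1}\Big).$$

*Proof.* Delete the unknowns $x_i$, $i\in P$, from (1). Let $D$ be a nonzero minor of largest size of the remaining coefficient matrix. Each row has at most $2r$ nonzero entries, and each of them is an indeterminate. So $D$ has degree at most $e$ and integer coefficients of absolute value at most $(2r)^e$. By the Smith normal form, reduction lowers the rank by at most the $\ell$-adic valuation $\operatorname{val}D$.

Let $x\in\mathbb Z_\ell$ be Haar distributed, and let $\xi$ be algebraic over $\mathbb Q_\ell$. For an integer $a\ge0$, the condition $\operatorname{val}(x-\xi)>a$ confines $x$ to one residue class modulo $\ell^{a+1}$. Hence $\mathbb E\operatorname{val}(x-\xi)\le1/(\ell-1)$. By factoring, a univariate polynomial $g$ of degree $d$ with leading coefficient $c$ satisfies
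$$\mathbb E\operatorname{val}g(x)\le\operatorname{val}c+\frac d{\ell-1}.$$
Apply this to one variable of $D$ after another, passing to the leading coefficient each time. We get $\mathbb E\operatorname{val}D\le e\log_\ell(2r)+e/(\ell-1)$. Finally, $e\le rk$. ∎

### 4.4. Proof of Theorem 8

**Proposition 13.** *For every $\varepsilon>0$ there are $\ell,\Delta,M,k_0$ with the following property. Every circuit $C$ with $k\ge k_0$ vertices admits a matrix $T\in\mathbb F_\ell^{m\times n}$ supported in $C$, a set $Q$ of columns, and a set $I$ of rows, such that:*

(a) *the rows of $T$ outside $I$ span its row space;*

(b) *for $i\in I$, the row $T_i$ is a sum of some number $b_i$ of words that have disjoint supports and are primitive for $(\ker T)_Q$;*

(c) $\sum_{i\in I}\big(|\operatorname{supp}T_i|-b_i\big)\ge f-\varepsilon k$.

*Proof.* Choose $\delta\le\varepsilon/(7r+1)$ such that $1/\delta$ is an integer greater than one. Put $\Delta=r/\delta$, and take $M$ from Lemma 11 with $\theta=\delta^3$. Choose $\ell$ so large that $2^\Delta/(\ell-1)\le\delta$ and the bound in Lemma 12 is at most $\delta^3k$. Theorem 4 gives $n\le rm+1$, so we may assume $m\ge\delta^{-2}$.

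For a linear space $W$ of pairs $(X,Y)$, let $d_i(W)\le r$ be the dimension of its projection to $x_i$.

*Step 1: pinning rows.* Let $t=\lceil\delta^2m\rceil$. Draw rows $i_1,i_2,\dots$ independently and uniformly, and put
$$g(h)=\mathbb E\,\frac1m\sum_i d_i\big(\mathcal F_{\{i_1,\dots,i_h\}}\big).$$
This is the expected loss of dimension when $i_{h+1}$ is pinned. The function $g$ is non-increasing with values in $[0,r]$. So some $h\le t/\delta\le2\delta m$ satisfies $g(h+t)\ge g(h)-r\delta$.

The expected loss over the next $t$ draws is then at least $t(g(h)-r\delta)$. By averaging, we can fix an outcome $P$ of the first $h$ draws with the following property. If $d_i:=d_i(\mathcal F_P)$ and $R$ consists of $t$ fresh draws, then
$$\mathbb E\big[\dim\mathcal F_P-\dim\mathcal F_{P\cup R}\big]\ge\frac tm\sum_i d_i-tr\delta.\tag{4}$$
Also, $\dim\mathcal F_P\ge f-2r\delta k$.

*Step 2: reducing.* Draw $U$ and $V$ as in Section 4.3. Scale each row of the stress $S$ so that it is integral and contains a unit. Let $T$ be the reduction of the scaled matrix. Then $T$ has no zero row, and $T\bar V=0$.

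Let $W$ be the reduction of the lattice of integral vectors in $\mathcal F_P$. It has the same dimension as $\mathcal F_P$ and lies in $\mathcal G_P$. Ranks do not increase under reduction, so $d_i(W)\le d_i$. By Lemma 7(ii), every $(X,Y)\in W$ satisfies $TY=0$.

Draw $Q$ by applying Lemma 11 to $\ker T$. Let $W'\subseteq W$ be the subspace on which $y_j=0$ for all $j\in Q$, and put $d_i'=d_i(W')\le d_i$. The elements of $W'$ with $x_i=0$ for all $i\in R$ lie in $\mathcal G_{P\cup R}$. Therefore
$$\dim\mathcal G_{P\cup R}\ge\dim\mathcal F_P-r|Q|-\sum_{i\in R}d_i'.$$
Take expectations, with $R$ independent of $(U,V,Q)$. By (4) and Lemma 12,
$$\frac tm\,\mathbb E\sum_i(d_i-d_i')\le tr\delta+(r+1)\delta^3k .$$
Since $m/t\le\delta^{-2}$, this gives $\mathbb E\sum_i(d_i-d_i')\le(2r+1)\delta k$.

*Step 3: discarding bad rows.* Call row $i$ *good* if

- it has degree at most $\Delta$ in $C$;
- any $r$ of the vectors $\bar v_j$ with $(i,j)\in C$ are linearly independent;
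- $T_i$ is tame for $(\ker T)_Q$.

At most $e/\Delta\le\delta k$ rows fail the first condition. A set of $r$ uniform vectors in $\mathbb F_\ell^r$ is dependent with probability at most $1/(\ell-1)$. So each remaining row fails each of the other two conditions with probability at most $\delta$. The expected number of bad rows is thus at most $3\delta k$. Fix an outcome with
$$\sum_i(d_i-d_i')+r\cdot\#\{\text{bad rows}\}\le(5r+1)\delta k.\tag{5}$$

*Step 4: choosing $I$.* Choose rows that form a basis of the row space of $T$. The same rows of $S$ are independent, so they extend to a set $B$ of rows that form a basis of the row space of $S$. Let $I$ be the set of good rows outside $B$. Then (a) holds. So does (b), because $T_i$ is null and tame for $i\in I$.

Suppose a flex has $x_i=0$ for all $i\notin B$. Since $S^\top X=0$ and the rows in $B$ are independent, $X=0$. Then $Y=0$ too, as every column has at least $r$ neighbors. Hence $\sum_{i\notin B}d_i\ge\dim\mathcal F_P$. All terms in (5) are nonnegative, so
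$$\sum_{i\in I}d_i'\ge f-(7r+1)\delta k\ge f-\varepsilon k.$$

It remains to show that $|J|-b_i\ge d_i'$ for $i\in I$, where $J=\operatorname{supp}T_i$. The vectors $\bar v_j$, $j\in J$, are dependent because $T\bar V=0$. As row $i$ is good, there are more than $r$ of them, and they span $\mathbb F_\ell^r$.

For $(X,Y)\in W'$, the vector $z=Y\bar u_i$ lies in $(\ker T)_Q$, and $z_j=-\langle x_i,\bar v_j\rangle$ for $j\in J$. So the projection of $(\ker T)_Q$ to the coordinates in $J$ has dimension at least $d_i'$. This projection is orthogonal to $b_i$ words with disjoint supports in $J$. Hence $d_i'\le|J|-b_i$, which proves (c). ∎

**Proof of Theorem 8.** Small values of $k$ are absorbed by the constant $K$. For $k\ge k_0$, we encode $C$ using Proposition 13. First record $I$ and $Q$. Then list items of three kinds.

1. For each edge in a row outside $I$, give its column and its entry in $T$. There are at most $\ell n$ choices per item. By (a), these items and $Q$ determine $(\ker T)_Q$.
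2. For each $i\in I$, give the $b_i$ primitive words in $T_i$. By Lemma 10, there are at most $K_1n$ choices per item.
3. For each $i\in I$, give the columns of the edges in row $i$ outside $\operatorname{supp}T_i$. There are at most $n$ choices per item.

The sets $I$ and $Q$, and the number of items of each kind in each row, can be chosen in $2^{O(k)}$ ways. These data determine $C$. By (c) and (2), the number of items is at most $e-f+\varepsilon k\le2e-rk+\varepsilon k$. ∎

## 5. Local completability of random masks

We now address the question *"How many observations does a single entry need?"* Let $E\subseteq[N]\times[N]$ contain each position independently with probability $p=N^{-\alpha}$, where $0<\alpha<1$ is fixed. "With high probability" (w.h.p.) refers to $N\to\infty$. Put
$$\sigma=\frac{r\alpha-1}{r-1},\qquad \gamma=\min\Big\{\sigma,\ \frac{r(\lambda\alpha-1)}{r-1}\Big\}.$$
Note that $\gamma=\sigma$ exactly when $\alpha\ge2/(r+1)$.

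### 5.1. The locality of an entry

**Theorem 14.** *Fix $\varepsilon>0$.*

(i) *If $\alpha<1/\lambda$, then w.h.p. every entry can be recovered from $O_{r,\alpha}(1)$ observations by solving minor by minor.*

(ii) *If $\alpha\ge1/\lambda$, then $L(1,1)\to\infty$ in probability, and w.h.p. $L(1,1)\ge N^{\gamma-\varepsilon}$.*

(iii) *If $\alpha\ge1/\lambda$, then w.h.p. $L^{\mathrm u}(i,j)\le N^{\sigma+\varepsilon}$ for all $(i,j)$.*

*In particular, for $\alpha\ge2/(r+1)$, both $L(1,1)$ and $L^{\mathrm u}(1,1)$ are $N^{\sigma+o(1)}$ w.h.p.*

The proof also shows how many observations must be compared before the low-rank hypothesis imposes any polynomial relation on them.

**Corollary 15.** *If $\alpha>2/(r+1)$, then w.h.p. the smallest circuit contained in $E$ has $N^{\sigma+o(1)}$ elements.*

### 5.2. Seeds

For part (iii), we need a large family of uniquely completable graphs in which no subgraph has more than $r$ edges per vertex.

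**Definition 16.** For permutations $\pi_0,\dots,\pi_r$ of $[m]$, put $I_j=\{\pi_0(j),\dots,\pi_r(j)\}$. The tuple is *expanding* if
$$\Big|\bigcup_{j\in J}I_j\Big|\ge|J|+r\qquad\text{whenever }1\le|J|\le m-r.$$
A *seed* is built from $r$ expanding tuples, where $m>r$. It has rows $[m]$ and $r$ groups of $m$ columns. Column $j$ of group $g$ is adjacent to the set $I_j$ of the $g$th tuple.

The rows of a seed have degree $r(r+1)$, and its columns have degree $r+1$. So a set $F$ of its edges that meets $a$ rows and $b$ columns satisfies
$$a+b\ge\frac{|F|}{r(r+1)}+\frac{|F|}{r+1}=\frac{|F|}r.\tag{6}$$

**Lemma 17.** *For large $m$, a uniformly random tuple is expanding with probability at least $c_r>0$.*

**Lemma 18.** *Every seed is uniquely completable on its rows and columns.*

### 5.3. Proofs

**Proof of Lemma 17.** By relabeling columns, we may assume that $\pi_0$ is the identity. The probability that all sets $I_j$ have $r+1$ elements tends to $\exp(-\binom{r+1}2)$, by the enumeration of Latin rectangles [7].

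Suppose this event holds, but the tuple is not expanding. Then there is a partition $[m]=J\sqcup A\sqcup J'$, with $|A|=r-1$ and $J,J'\ne\emptyset$, such that no permutation maps an element of $J$ into $J'$. Each element has $r$ distinct images and $r$ distinct preimages other than itself. Hence $|J|,|J'|\ge2$.

Let $j=\min(|J|,|J'|)$. For a fixed partition, a uniform permutation maps no element of $J$ into $J'$ with probability
$$\binom{j+r-1}{j}\Big/\binom mj\le(j+1)^{r-1}\Big/\binom mj.$$
There are at most $2m^{r-1}\binom mj$ partitions with this value of $j$. So the probability that such a partition exists is at most
$$2\sum_{2\le j\le m/2}\Big(\frac{m(j+1)^r}{\binom mj}\Big)^{r-1}=O(1/m).\qquad∎$$

**Proof of Lemma 18.** Consider one group of columns. Let $c_j\in\mathbb Q(U)^m$ be the nonzero vector supported on $I_j$ with $U^\top c_j=0$, which is unique up to scaling. We claim that any $m-r$ of the $c_j$ are independent, so that they span $\ker U^\top$. This is known (see [20, 21]), and the argument of Lemma 7 gives a short proof.

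Suppose $J$ is minimally dependent, with $|J|\le m-r$. Scale so that $\sum_{j\in J}c_j=0$, and put $I=\bigcup_{j\in J}I_j$. Let $a\in\mathbb Q(U)^I$ be orthogonal to these $c_j$. Then $a_i=\langle u_i,h_j\rangle$ on $I_j$ for suitable vectors $h_j$. Differentiating $\sum_jc_j=0$ and $U^\top c_j=0$ gives
$$0=\sum_{j\in J}\Big\langle a,\frac{\partial c_j}{\partial U_{ib}}\Big\rangle=-\sum_{j\in J}h_{jb}\,(c_j)_i\qquad\text{for all }i,b.$$
By minimality of $J$, the $h_j$ are equal. So the vectors $a$ form a space of dimension at most $r$, and $|J|-1\ge|I|-r$. This contradicts expansion and proves the claim.

Now delete at most one column of the seed, and specialize $v_j=\mathbf e_g$ for every column $j$ in group $g$. By (1), the $g$th column of $X$ in any flex is orthogonal to the remaining $c_j$ of that group. So it lies in the column space of $U$. Since $X$ determines $Y$, the flex space has dimension at most $r^2$, and the same then holds for generic $V$. Thus the seed has full matroid rank, and so does the seed with any one column deleted, on its own rows and columns.

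Restoring a deleted column adds $r+1$ edges but raises the rank by only $r$. So some stress is nonzero on that column, and a general stress is nonzero on every column. The columns of such a stress are nonzero multiples of the $c_j$, so it has rank $m-r$. Proposition 2(iii) applies. ∎

**Proof of Theorem 14(i).** Choose $t$ with $c:=1-\alpha(\lambda+\frac1{2rt})>0$. By Proposition 6, a nonempty set $F\subseteq\Lambda_t^-$ with $j$ non-root vertices satisfies $N^jp^{|F|}\ge N^c$.

Fix a position, and let $\mu$ be the expected number of copies of $\Lambda_t^-$ in $E$ rooted there. Let $\bar\Delta$ be the expected number of ordered pairs of copies that share an edge, including equal pairs. Pairs whose common edges form a copy of $F$ contribute $O(\mu^2N^{-j}p^{-|F|})$, so $\bar\Delta=O(\mu^2N^{-c})$. By Janson's inequality [12, Theorem 2.18], the probability that there is no copy is at most $\exp(-\mu^2/\bar\Delta)=\exp(-\Omega(N^c))$. Take a union bound over the $N^2$ positions. ∎

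**Proof of Theorem 14(ii).** W.h.p. $(1,1)\notin E$. We bound the expected number of circuits through $(1,1)$ whose other edges lie in $E$. For a fixed number $k$ of vertices, Theorem 4 bounds it by
$$O_k\big(N^{k-2}p^{\lambda(k-2)+1}\big)=O_k(p)=o(1).$$
Hence $L(1,1)\to\infty$ in probability.

For the quantitative bound, we may assume $\tau:=\gamma-\varepsilon>0$. A circuit has more edges than vertices, so it suffices to exclude $k\le N^\tau$. Consider the affine function
$$\varphi(x)=1-\alpha x+\tau(2x-r-1).$$
Since $\tau<\gamma$, both
$$\varphi(r)=1-r\alpha+\tau(r-1)\qquad\text{and}\qquad\varphi(\lambda)=1-\lambda\alpha+\tau\,\frac{r-1}r$$
are negative. Choose $\delta>0$ such that $\varphi\le-3\delta$ on $[\lambda-\delta,r]$.

Bounded $k$ has been treated, so let $2\lambda/\delta\le k\le N^\tau$. Then $e/k\in[\lambda-\delta,r]$ by Theorem 4. There are at most $\binom{2N}k\le(6N/k)^k$ possible vertex sets. By Theorem 8, the expected number of our circuits with given $k$ and $e$ is at most
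$$(6K)^kN^k\,k^{2e-(r+1)k+\delta k}\,p^{e-1}\le(6K)^kN^{k\varphi(e/k)+\delta k+1}\le\big(6KN^{-\delta}\big)^k.\tag{7}$$
The first inequality uses $k\le N^\tau$ and $2e\ge(r+1)k$. The sum of (7) over $k$ and $e\le rk$ is $o(1)$. ∎

**Proof of Theorem 14(iii).** We use the theorem of Frankston, Kahn, Narayanan and Park [9] in the following form. Let $\mathcal H$ be a random subset of a finite set, of size at most $w$, such that $\Pr(F\subseteq\mathcal H)\le q^{|F|}$ for all $F$. Then a binomial random subset of density at least $K_0q\log w$ contains some possible value of $\mathcal H$, with probability tending to one as $w\to\infty$. Here $K_0$ is an absolute constant.

We have $0<\sigma<\alpha$. Fix $0<\delta<\min(\varepsilon,\alpha-\sigma)$, and put $m=\lceil N^{\sigma+\delta}\rceil$ and $H=\lceil2/\delta\rceil+3$. We may assume that $E$ contains $H$ independent masks of density $p'=p/H$. We expose them one at a time.

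*Finding a seed.* Build a seed from $r$ independent, uniformly random expanding tuples. Let $\mathcal H$ be its image under uniform injections of its rows and of its columns into $[N]$.

A uniform permutation takes $j$ prescribed values with probability at most $(m-j)!/m!\le(3/m)^j$. Each edge can come from any of $r+1$ permutations. By Lemma 17, a fixed nonempty set $F$ therefore lies in the random seed with probability at most $(K_2/m)^{|F|}$, where $K_2=K_2(r)$.

Now let $F\subseteq[N]\times[N]$ meet $a$ rows and $b$ columns. If (6) fails, then $F$ cannot lie in $\mathcal H$. Otherwise,
$$\Pr(F\subseteq\mathcal H)\le\Big(\frac{rm}N\Big)^{a+b}\Big(\frac{K_2}m\Big)^{|F|}\le q^{|F|},\qquad q=\frac{K_2}m\Big(\frac{rm}N\Big)^{1/r}.$$
Since $1+(r-1)\sigma=r\alpha$, we have $q=O(pN^{-\delta(r-1)/r})$. So w.h.p. the first mask contains a seed.

*Growing it.* Call the vertices of the seed *active*. In each later round, activate every vertex that has at least $r$ edges of the new mask to previously active vertices.

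Suppose at least $N^\beta$ rows and $N^\beta$ columns are active, where $\sigma+\delta\le\beta\le\alpha$. Each row independently receives $r$ such edges with probability $\Omega(N^{r(\beta-\alpha)})$, and the same is true of the columns. By Chernoff's bound, w.h.p. the number of active vertices on each side becomes
$$\Omega\big(N^{1+r(\beta-\alpha)}\big)=\Omega\big(N^{\beta+(r-1)(\beta-\sigma)}\big)\ge N^{\beta+\delta/2}.$$
After at most $H-2$ such rounds, the exponent exceeds $\alpha$. One more round then activates every vertex w.h.p.

For each vertex outside the seed, keep $r$ of the edges that activated it. Given $(i,j)$, follow these edges back from row $i$ and column $j$ to the seed. This collects $O(r^H)$ vertices and edges. Add the vertices to the seed in order of activation. A new row or column with $r$ observed entries in a determined generic submatrix of rank $r$ is itself determined on that submatrix. By Lemma 18, $(i,j)$ is therefore uniquely completable from $r(r+1)m+O(r^H)\le N^{\sigma+\varepsilon}$ observations. ∎

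**Proof of Corollary 15.** For fixed $k$, the expected number of circuits in $E$ is $O_k(N^kp^{(r+1)k/2})=o(1)$. The bound (7) was summed over all vertex sets, so it also covers the larger circuits in $E$ with $k\le N^{\sigma-\varepsilon}$. Conversely, w.h.p. $E$ contains a seed with at most $N^{\sigma+\varepsilon}$ edges, and a seed is dependent. ∎

## 6. Discussion and outlook

On random masks, a classification of all circuits and their polynomials would not improve the sampling exponent at which an entry can be completed from boundedly many others. Minors already attain it. Once $\alpha\ge2/(r+1)$, completing one entry costs, up to a factor $N^{o(1)}$, as many observations as a seed from which every entry follows with boundedly many more.

Three **open questions** remain:

- **The middle range.** Is $L=N^{\sigma+o(1)}$ for all $\alpha>1/\lambda$? If so, the exponent jumps from $0$ to $(r-1)/(r^2+2r-1)$ at the threshold. It would suffice to replace $2e-rk$ in Theorem 8 by $\frac r{r-1}\big(2e-(r+1)k\big)$.
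- **Efficient completion.** Theorem 14(iii) is an existence statement. Can a completing set of size $N^{\sigma+o(1)}$ be found, and solved, in polynomial time?
- **Other completion problems.** Lemma 7(i) uses the fact that the columns of a stress can be rescaled without disturbing their equilibrium. What replaces this for symmetric matrices and distance matrices?
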